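\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Fn}{\mathbb F_n}
\newcommand{\Fnx}{\mathbb F_n^\times}
\newcommand{\z}{\mathbf z}
\newcommand{\ee}{\mathbf e}

\title{Subgroup Rank-1 Lattices of Polylogarithmic Order Attain the
Optimal Convergence Exponent at Every Prime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subgroup rank-1 lattice has generating vector $(1,t,\dots,t^{d-1})$
modulo a prime $n$, with $t$ in a small subgroup of $\Fnx$ of order $m$.
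It supports feature maps in $O(n\log m)$ time, but offers only $m$
candidates for $t$, too few for the classical averaging argument. In the
Korobov space of smoothness $\alpha$, the best squared worst-case error
known at every prime is about $n^{-\alpha/(3(d-1))}$, against an optimum
of about $n^{-\alpha}$. We show that a pool of polylogarithmic size closes
this gap. For every $d$ and $\varepsilon>0$ there is an $A$ such that, for
\emph{every} prime $n$ and \emph{every} subgroup of order
$m\ge(\log n)^A$, at least $99\%$ of the candidates have Zaremba index
above $n^{1-\varepsilon}$. Their squared error is then
$O(n^{-\alpha(1-\varepsilon)}(\log n)^{d-1})$ for all $\alpha>1$. The same
holds in every coset and every geometric progression of that size, and the
proportion of exceptions is $O(m^{-c})$ when $m$ is a fixed power of $n$.
Even for $d=2$, earlier results of this kind required $m$ to be a large
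power of $n$. The size condition is optimal up to the value of $A$, for
progressions unconditionally and for subgroups if there are infinitely many
Mersenne primes. In high dimension we obtain a guarantee that needs no
search: if $t$ has order at least $d$, and $d$ exceeds a suitable power of
$\log n$, then almost all projections of a fixed dimension are nearly
optimal. The proof combines the geometry of numbers behind the Subspace
Theorem with two determinant arguments, one at $n$ and one at a small
auxiliary prime. All constants are effective.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A rank-1 lattice rule estimates the integral of a black-box function over
$[0,1)^d$ by its mean over the points $\{l\z/n\}$, $0\le l<n$. Its
accuracy is governed by the Zaremba index $Z(\z)\le n$, the size of the
smallest nonzero frequency that the points confuse with a constant. In the
Korobov space of smoothness $\alpha$, the squared worst-case error is
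$Z(\z)^{-\alpha}$ up to logarithms. For prime $n$, \citet{korobov} showed
that the power form $\z(t)=(1,t,\dots,t^{d-1})$ reaches $Z=n^{1-o(1)}$ for
a suitable $t$. The proof averages over all $t\in\Fnx$.

\citet{lyu20} and \citet{lyu26a} restrict $t$ to a subgroup of small order
$m$. The search for $t$ then has only $m$ candidates, and feature maps
built on the lattice can be applied in $O(n\log m)$ time. In the
experiments of \citet{lyu26a}, $m$ is chosen first, $n$ is the first
admissible prime above a target, and the best candidate is kept. This
raises a basic question. \emph{How small can the pool be if it is to
contain a nearly optimal generator whatever the prime is?}

Averaging cannot answer this. About $n^{1-\varepsilon}$ frequencies have to
be avoided, and each may eliminate a candidate, so the union bound needs a
pool of nearly full size. Resultants give some generator with
$Z\gg n^{1/(3(d-1))}$ at every prime, and averaging over the modulus gives
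nearly optimal generators at most primes \citep{lyu26b}. Exceptional primes
do exist: when $n=2^m-1$, every element of the subgroup of order $m$ has
$Z\le(n+1)^{1/d}$.

This paper shows that there are no exceptional primes once $m$ exceeds a
fixed power of $\log n$. Almost every member of such a pool is then nearly
optimal, although the pool may be exponentially smaller than $\Fnx$.

The idea is easiest to see for $d=2$, where a bad $t$ is the residue of a
fraction $\phi(t)=a/b$ with $|ab|\le n^{1-\varepsilon}$. These fractions
are too large for a congruence such as $\phi(t)\phi(t')\equiv\phi(tt')$ to
force an equality. We show that a large but bounded number of them
nevertheless satisfy a polynomial identity over $\Q$. If bad elements are
plentiful, these identities can be chained. For many $x$, fractions that
encode $x,x^2,x^4,\dots,x^{2^{K-1}}$ then become rational functions of a
number of parameters that does not depend on $K$. Products of these
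fractions fill a $2^K\times2^K$ matrix. Modulo $n$ it is a Vandermonde
matrix, so its determinant is not zero. Because there are so few
parameters, the determinant is also divisible by a very high power of an
auxiliary prime $\ell$. For $K$ of order $\log\log n$, that power exceeds
the determinant.

\subsection{Contributions}

For $1<L\le n$ put
\begin{equation}
\label{eq:omega}
\tau(L,n):=1+\log\frac{\log n}{\log L},\qquad
\omega(L,n):=\frac{\log L}{\tau(L,n)} .
\end{equation}
Our exceptional sets have density $O(\exp(-c\,\omega))$. This is
$O(\exp(-cA/2))$ when $L\ge(\log n)^A$, and a negative power of $L$ when
$L$ is a fixed power of $n$.

\begin{enumerate}
\item \textbf{A count of bad generating vectors
(Section~\ref{sec:count}).} Suppose that all ratios $g_i/g_j$, $i\ne j$,
have order at least $L$ in $\Fnx$. Among the vectors
$(a_1g_1^s,\dots,a_dg_d^s)$, $0\le s<L$, the proportion with
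$Z\le n^{1-\varepsilon}$ is $O(\exp(-c\,\omega(L,n)))$
(Theorem~\ref{thm:count}). The constants depend only on $d$ and
$\varepsilon$.

\item \textbf{The optimal exponent at every prime
(Section~\ref{sec:main}).} In every subgroup, coset or geometric
progression of size $m\ge(\log n)^{A(d,\varepsilon)}$, almost all $t$ have
$Z(\z(t))>n^{1-\varepsilon}$ (Theorem~\ref{thm:main}). For a subgroup of
polylogarithmic order, the transform of \citet{lyu26a} costs
$O(n\log\log n)$. Pools of size comparable to $\log n$ can fail entirely
(Proposition~\ref{prop:sharp}).

\item \textbf{A guarantee without search in high dimension
(Section~\ref{sec:proj}).} For \emph{every} $t$ of order at least $d$, all
but a proportion $O(\exp(-c\,\omega(d,n)))$ of the $k$-dimensional
projections of the lattice have $Z>n^{1-\varepsilon}$
(Theorem~\ref{thm:proj}). Here the constants depend only on $k$ and
$\varepsilon$. This covers the regime in which subgroup lattices are used,
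with $m\approx2d$ and $n$ polynomial in $d$.
\end{enumerate}

\paragraph{Scope.} The results are asymptotic. The constants are
computable but very large, and we make no claim about particular sample
sizes. We lose a factor $n^\varepsilon$ where a search over all of $\Fnx$
loses only logarithms. Theorem~\ref{thm:proj} does not control the
exceptional projections, so it does not bound the worst-case error in
dimension $d$.

\paragraph{Organization.} Sections~\ref{sec:related} and~\ref{sec:prelim}
give background. Section~\ref{sec:relations} finds algebraic relations
among bad vectors, and Section~\ref{sec:chain} chains them.
Section~\ref{sec:rate} proves the counting and convergence theorems,
Section~\ref{sec:proj} treats projections, and
Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

\paragraph{Lattice rules and subgroup lattices.} Korobov's search and the
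component-by-component construction \citep{kuo} reach the optimal exponent
using about $n$ candidates per step; see \citet{nied} and \citet{dks}. For
subgroups of prime order $m>d$, \citet{lyu26a} proved the bound
$O(n^{-(\alpha-1)/(m-1)})$ on the squared error when $n\ge(4d)^{m-1}$. The
work closest to ours is its sequel \citep{lyu26b}. It raises the uniform
exponent to $\alpha/(m-1)$, and obtains the optimal rate up to logarithms
outside a small proportion of primes (Theorem~4.6 there). At every prime it
obtains the exponent $\alpha/(3(d-1))$ for the best generator
(Theorem~D.2). That result holds for all prime $m>d$. Ours needs
$m\ge(\log n)^A$ and gives $\alpha(1-\varepsilon)$.

\paragraph{Continued fractions and small subgroups.} For $d=2$, the ratio
$n/Z(\z(t))$ is comparable to the largest partial quotient of $t/n$.
\citet{shkredov} finds bounded partial quotients when $t$ may be any
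element of $\Fnx$. \citet{mu} use character sums to find partial quotients
$O(\log n)$ in every coset of size at least $n^{7/8+o(1)}$; see also
\citet{chang}. These conclusions are stronger than ours and need far
larger pools. For small subgroups, \citet{bks} and \citet{ms} count
elements represented by fractions of small height. \citet{bms} bound the
sum of the partial quotients by $O(n^{1-1/\varphi(m)})$ for $t$ of order
$m\ge3$. The exponential sum estimate of \citet{bgk} equidistributes
subgroups of size $n^\theta$ at scales $n^{-c}$, whereas the Zaremba index
depends on $t/n$ down to scale $1/n$. We know of no earlier result that
reaches $Z>n^{1-\varepsilon}$ in all subgroups of size $n^\theta$ for small
$\theta$, in any dimension.

\paragraph{Diophantine approximation and determinant methods.} Several
ingredients of the proof are borrowed. The passage to a hyperplane in an
exterior power, with Davenport's lemma, comes from the proof of the
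Subspace Theorem \citep{schmidt}. The law of large numbers in
Lemma~\ref{lem:form} is used as in \citet{roth} and \citet{fw}. A related
gain from many variables appears in the heuristic lattice attack of
\citet{bhh}. Lemma~\ref{lem:ladic} is the basic estimate of the determinant
method of \citet{bp}, in the non-archimedean form of \citet{hb}.
Section~\ref{sec:chain} is an elementary substitute for group configuration
arguments in the style of \citet{es}. The use of repeated powers to force
independence is as in \citet{pv}. We do not use the Subspace Theorem or
Roth's lemma. The new step is to treat the vanishing of the auxiliary form
as a recursion, and to refute that recursion at a second prime.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $n$ is prime and logarithms are natural. The intervals $[0,L)$
and $(-L,L)$ denote sets of integers.

\subsection{The Korobov space and the Zaremba index}

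For $h\in\Z^d$ let $|h|_\times:=\prod_j\max(1,|h_j|)$. The Korobov space of
smoothness $\alpha>1$ has squared norm
$\sum_h|h|_\times^\alpha|\hat f(h)|^2$. For $\z\in(\Fnx)^d$, the dual
lattice and the Zaremba index are
\[
\Lambda^*(\z):=\{h\in\Z^d:h\cdot\z\equiv0\ (\mathrm{mod}\ n)\},\qquad
Z(\z):=\min_{0\ne h\in\Lambda^*(\z)}|h|_\times .
\]
The rule $Q_n(f)=\frac1n\sum_{l=0}^{n-1}f(\{l\z/n\})$ has squared
worst-case error
$e^2(Q_n,\z)=\sum_{0\ne h\in\Lambda^*(\z)}|h|_\times^{-\alpha}$ on the unit
ball. For $d\ge2$ it is classical \citep[Theorem~5.34]{nied} that
\begin{equation}
\label{eq:error}
2Z(\z)^{-\alpha}\le e^2(Q_n,\z)\le
C_{d,\alpha}\,Z(\z)^{-\alpha}(\log n)^{d-1}.
\end{equation}
Since $Z(\z)\le n$, no lattice rule has a better exponent than $\alpha$.

\subsection{The function $\omega$}

The function $\omega(L,n)$ in \eqref{eq:omega} increases with $L$. We have
$\tau(\sqrt L,n)\le2\tau(L,n)$, and $\tau(L,n)\le2\log\log n$ when
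$n\ge16$ and $L\ge\log n$. Hence
\begin{equation}
\label{eq:omega-facts}
\omega(\sqrt L,n)\ge\tfrac14\,\omega(L,n),\qquad
\omega(L,n)\ge\tfrac12A\quad\text{if }L\ge(\log n)^A,\ A\ge1,\ n\ge16 .
\end{equation}
Conversely, $\omega(L,n)=O_A(1)$ when $L\le(\log n)^A$.

\section{Algebraic relations among bad generating vectors}
\label{sec:relations}

\subsection{Setting}
\label{sec:setting}

Fix $d\ge2$ and $0<\varepsilon<1$, and put $\sigma:=\varepsilon/(2d^2)$.
Until the end of Section~\ref{sec:count}, constants implied by $O$ and
$\ll$ depend only on $d$ and $\varepsilon$, and $n$ is large in terms of
them. Let $a_j,g_j\in\Fnx$, let $L\ge2$ be an integer, and assume that
$g_i/g_j$ has order at least $L$ whenever $i\ne j$. For $s\in\Z$ put
\[
\z_s:=(a_1g_1^s,\dots,a_dg_d^s).
\]
We call $s\in[0,L)$ \emph{bad} if $Z(\z_s)\le n^{1-\varepsilon}$.
Multiplying a generating vector by a nonzero scalar preserves its dual
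lattice, so we may assume $a_1=g_1=1$.

Let $\z=(1,z_2,\dots,z_d)$, with any choice of integer representatives.
Then $\Lambda^*(\z)$ has the basis $n\ee_1$, $\ee_j-z_j\ee_1$
$(2\le j\le d)$. For $1\le k<d$ put
\[
N:=\binom dk,\qquad b:=\binom{d-1}{d-k-1},\qquad
\Gamma(\z):=\textstyle\bigwedge^{d-k}\Lambda^*(\z)\subset
\bigwedge^{d-k}\Z^d=\Z^N .
\]
Taking wedge products of the basis above shows that $\Gamma(\z)$ has a
basis
\begin{equation}
\label{eq:basis}
nf_1(\z),\dots,nf_b(\z),\ f_{b+1}(\z),\dots,f_N(\z),
\end{equation}
where the entries of each $f_i$ are fixed integer polynomials of degree at
most one in $z_2,\dots,z_d$.

\subsection{A hyperplane attached to each bad vector}

A single short dual vector is not rigid enough for our purpose. We replace
it by a hyperplane spanned by short vectors of $\Gamma(\z)$, using a form
of Davenport's lemma.

\begin{lemma}[Fitting a basis into a box]
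\label{lem:davenport}
Let $y_1,\dots,y_{N-1}\in\R^N$ be linearly independent, with
$\|y_i\|_\infty\le\mu_i$ and $\mu_1\le\dots\le\mu_{N-1}$. After renumbering
the coordinates, the group they generate has a basis $y_1',\dots,y_{N-1}'$
with $|y'_{i,l}|\le2^N\mu_{\min(l,N-1)}$ for all $i$ and $l$.
\end{lemma}

\begin{proof}
Define $y_1^*,y_2^*,\dots$ in turn. Subtract from $y_i$ real multiples of
$y_1^*,\dots,y_{i-1}^*$, in this order, to clear coordinates
$1,\dots,i-1$. Call the result $y_i^*\ne0$, and give the number $i$ to a
coordinate at which it is largest in absolute value. By this choice of
pivots, each subtraction at most doubles the maximum norm, so
$\|y_i^*\|_\infty\le2^{i-1}\mu_i$. Subtracting integer multiples of
$y_{i-1},\dots,y_1$ from $y_i$ gives
$y_i'=y_i^*+\sum_{j<i}c_{ij}y_j^*$ with $|c_{ij}|\le1/2$. Only the $y_j^*$
with $j\le\min(l,N-1)$ contribute to coordinate $l$, and the bound follows.
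\end{proof}

\begin{lemma}[The witness of a bad vector]
\label{lem:witness}
Let $z_1=1$ and $Z(\z)\le n^{1-\varepsilon}$. There are an integer
$1\le k<d$, positive numbers $U_1,\dots,U_N\le n^{O(1)}$, a matrix
$M\in\{0,\pm1\}^{d\times N}$ and a nonzero $\pi\in\Z^N$ with
$\|\pi\|_\infty<n$, such that:
\begin{enumerate}
\item[(a)] $M\pi\not\equiv0$ and $(M\pi)\cdot\z\equiv0\pmod n$;
\item[(b)] $U_1\cdots U_N\le n^{b-\sigma}$, and the hyperplane
$\pi^\perp\subset\Q^N$ is spanned by vectors $y\in\Gamma(\z)$ with
$|y_l|\le U_l$ for all $l$.
\end{enumerate}
For a given $n$, the triple $(k,U,M)$ takes only $O(1)$ values as $\z$
varies.
\end{lemma}

\begin{proof}
Let $h$ attain $Z(\z)$ and put
$T_j:=\max(1,|h_j|)(n/|h|_\times)^{1/d}$. Then $T_j\ge1$ and
$\prod_jT_j=n$. Let $\lambda_1\le\dots\le\lambda_d$ be the successive
minima of $\Lambda^*(\z)$ for the norm $\max_j|x_j|/T_j$, attained by
independent vectors $u_1,\dots,u_d$. We have
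$1/n\le\lambda_1\le n^{-\varepsilon/d}$ and $\lambda_d\le n$. Minkowski's
second theorem gives $1/d!\le\lambda_1\cdots\lambda_d\le1$. Thus
$\lambda_d\gg1$, and some $k<d$ satisfies
\begin{equation}
\label{eq:gap}
\lambda_k/\lambda_{k+1}\ll n^{-2\sigma}.
\end{equation}
Define $\pi$ by
$y\wedge u_1\wedge\dots\wedge u_k=(\pi\cdot y)\,
\ee_1\wedge\dots\wedge\ee_d$. Up to sign, its entries are the $k\times k$
minors of the matrix with rows $u_1,\dots,u_k$.

Put $P:=\lambda_1\cdots\lambda_k$. Then $P^{1/k}\le\lambda_k$ and
$P^{1/(d-k)}\le1/\lambda_{k+1}$. Multiplying these and using \eqref{eq:gap}
gives $P\ll n^{-\sigma}$. Hence $\|\pi\|_\infty\le k!\,Pn<n$.

\emph{(a)} Choose a nonzero minor. It is nonzero modulo $n$, since it is
smaller than $n$. Fix $k-1$ of its columns, and let $v_j$ be the
determinant formed by these and column $j$. Then $v=M\pi$ for a matrix $M$
with entries $0,\pm1$, and $v\not\equiv0$. Expansion along column $j$ shows
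that $v$ is an integer combination of $u_1,\dots,u_k$. So
$v\in\Lambda^*(\z)$.

\emph{(b)} For sets $I,J$ of $d-k$ indices, write
$u_I=\bigwedge_{i\in I}u_i$, $\lambda_I=\prod_{i\in I}\lambda_i$ and
$T_J=\prod_{j\in J}T_j$. The $u_I$ are independent vectors of $\Gamma(\z)$,
and coordinate $J$ of $u_I$ is at most $d!\,\lambda_IT_J$ in absolute
value. Each index lies in $b$ of these sets, so $\prod_JT_J=n^b$ and
$\prod_I\lambda_I\le1$. Let $I_0=\{k+1,\dots,d\}$. Every $I\ne I_0$
satisfies $u_I\in\pi^\perp$ and
$\lambda_I\le\lambda_{I_0}\lambda_k/\lambda_{k+1}$.

Divide coordinate $J$ by $d!\,T_J$, apply Lemma~\ref{lem:davenport} to the
$u_I$ with $I\ne I_0$, and undo the scaling. We obtain vectors of
$\Gamma(\z)$ that span $\pi^\perp$, with coordinate bounds whose product is
\[
\ll n^b\Big(\prod_{I\ne I_0}\lambda_I\Big)\max_{I\ne I_0}\lambda_I
\le n^b\lambda_k/\lambda_{k+1}\ll n^{b-2\sigma}.
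\]
Each bound lies between $n^{-O(1)}$ and $n^{O(1)}$. Round it up to an
integer power $U_l$ of $n^{\sigma/(2N)}$. This leaves $O(1)$ possibilities,
and $\prod_lU_l\le n^{b-\sigma}$ for large $n$.
\end{proof}

Choose a witness $\pi_s$ for every bad $s$. By the pigeonhole principle,
there is a set $B$, containing a proportion $\gg1$ of the bad indices, on
which $(k,U,M)$ is constant and one fixed coordinate of $\pi_s$ never
vanishes. Renumber the coordinates of $\Z^N$ so that $\pi_{s,1}\ne0$ for
all $s\in B$. We assume $B\ne\emptyset$ and put
\[
\beta:=|B|/L .
\]
Our goal is an upper bound for $\beta$.

\subsection{Main lemma: a multilinear relation}

Put $\eta:=\sigma/(4N)$, and let $r=O(1)$ be the least integer $r\ge2$ with
\begin{equation}
\label{eq:r}
2d\log(r+1)\le\eta^2r,\qquad \exp(-\eta^2r)\le\eta .
\end{equation}
We use two kinds of sets $\Omega\subset B^R$. The first has $R=r$ and
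depends on a vector $w\in\Z^r$. The second has $R=r^2$:
\begin{align*}
\Omega_w&:=\{(w_1+y,\dots,w_r+y):y\in\Z\}\cap B^r,\\
\Omega_\square&:=\{(x_i+y_{i'})_{1\le i,i'\le r}:x,y\in\Z^r\}
\cap B^{r\times r}.
\end{align*}

\begin{lemma}[One form vanishes on all configurations]
\label{lem:form}
For each such $\Omega$ there is a nonzero multilinear form $G$ on
$(\Q^N)^R$, with integer coefficients of size $n^{O(1)}$, that vanishes on
$\pi_{s_1}^\perp\times\dots\times\pi_{s_R}^\perp$ for every
$(s_1,\dots,s_R)\in\Omega$.
\end{lemma}

\begin{proof}
Let $\mathcal T\subset\Z^{N^R}$ be the set of tensors
$v_1\otimes\dots\otimes v_R$ for which some $(s_i)\in\Omega$ has
$v_i\in\Gamma(\z_{s_i})$ and $|v_{i,l}|\le U_l$ for all $i,l$. We show that
$\mathcal T$ does not span $\Q^{N^R}$. Cramer's rule then gives a nonzero
integer vector of size $n^{O(1)}$ orthogonal to $\mathcal T$. By
Lemma~\ref{lem:witness}(b), this vector is the required form.

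Suppose that $N^R$ tensors of $\mathcal T$ have determinant $\Delta\ne0$.
Coordinate $(l_1,\dots,l_R)$ of each is at most $U_{l_1}\cdots U_{l_R}$ in
absolute value, so
\begin{equation}
\label{eq:upper}
|\Delta|\le(N^R)!\,(U_1\cdots U_N)^{RN^{R-1}}
\le\big(N\,n^{b/N-4\eta}\big)^{RN^R}.
\end{equation}

For a lower bound, we choose the integer representatives in
\eqref{eq:basis} as products. For $\Omega_w$, represent coordinate $j\ge2$
of $\z_{w_i+y}$ by $c_{ij}Y_j$, where $c_{ij}\equiv a_jg_j^{w_i}$ is fixed
and $Y_j\equiv g_j^y$. For $\Omega_\square$, represent coordinate $j\ge2$
of $\z_{x_i+y_{i'}}$ by $X_{ij}Y_{i'j}$, where $X_{ij}\equiv a_jg_j^{x_i}$
and $Y_{i'j}\equiv g_j^{y_{i'}}$. In both cases there are at most $2dR/r$
integer variables, and each occurs in $r$ of the $R$ positions.

For $\iota\in\{1,\dots,N\}^R$, let $|\iota|$ be the number of $i$ with
$\iota_i\le b$, and put $f_\iota:=\bigotimes_if_{\iota_i}(\z_{s_i})$. By
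\eqref{eq:basis}, a tensor of $\mathcal T$ that comes from $(s_i)$ is an
integer combination of the vectors $n^{|\iota|}f_\iota$. Each $f_\iota$ is
a polynomial of degree at most $r$ in each variable. By \eqref{eq:r} it has
at most $(r+1)^{2dR/r}\le\exp(\eta^2R)$ coefficients. These coefficients
are integer vectors that do not depend on $(s_i)\in\Omega$.

Let $\mu:=\lceil(b/N-\eta)R\rceil$. By Hoeffding's inequality, at most
$\exp(-2\eta^2R)N^R$ indices $\iota$ have $|\iota|<\mu$. Hence all of
$\mathcal T$ lies in the lattice generated by $n^\mu\Z^{N^R}$ and at most
$\exp(-\eta^2R)N^R\le\eta N^R$ further vectors. Each further vector lowers
the index by a factor at most $n^\mu$. The index of this lattice in
$\Z^{N^R}$ divides $\Delta$, so
\[
|\Delta|\ge n^{\mu(1-\eta)N^R}\ge\big(n^{b/N-2\eta}\big)^{RN^R}.
\]
With \eqref{eq:upper} this gives $n^{2\eta}\le N$, which is false for large
$n$.
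\end{proof}

\subsection{From relations to predictors}

A nonzero linear form that vanishes on a hyperplane determines it. The form
$G$ therefore lets us compute one witness from others.

\begin{definition}[Predictor]
A \emph{predictor} on $R$ positions consists of an output position $j$, a
set $I$ of input positions with $j\notin I$, and a multilinear map
$F:(\Q^N)^I\to\Q^N$ with integer coefficients of size $n^{O(1)}$. If
$I=\emptyset$, then $F$ is a constant vector. The predictor \emph{holds} at
$(s_i)\in\Z^R$ if $s_i\in B$ for $i\in I\cup\{j\}$ and
$F((\pi_{s_i})_{i\in I})$ is a nonzero scalar multiple of $\pi_{s_j}$.
\end{definition}

\begin{lemma}[A bounded list of predictors]
\label{lem:predict}
For each $\Omega$ as above there is a list of $O(1)$ predictors with the
following property. For every $(s_i)\in\Omega$ and every ordering of the
positions, some predictor in the list holds at $(s_i)$ and has all its
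inputs before its output.
\end{lemma}

\begin{proof}
Take $G$ from Lemma~\ref{lem:form}, and number the positions in the given
order. Let $j\le R$ be maximal such that $G$ is not identically zero on
$\pi_{s_1}^\perp\times\dots\times\pi_{s_{j-1}}^\perp\times(\Q^N)^{R-j+1}$.
It exists because $G\ne0$. If $\pi_1\ne0$, then $\pi^\perp$ is spanned by
the vectors $E_l\pi:=\pi_1\ee_l-\pi_l\ee_1$, which are linear in $\pi$. So
for suitable indices $l_i$ the linear form
\[
v\longmapsto G(E_{l_1}\pi_{s_1},\dots,E_{l_{j-1}}\pi_{s_{j-1}},\,v,\,
\ee_{l_{j+1}},\dots,\ee_{l_R})
\]
is nonzero. It vanishes on $\pi_{s_j}^\perp$, by maximality if $j<R$ and by
Lemma~\ref{lem:form} if $j=R$. Its coefficient vector is thus a nonzero
multiple of $\pi_{s_j}$, and is multilinear in
$\pi_{s_1},\dots,\pi_{s_{j-1}}$. The resulting predictor depends only on
$G$, the ordering, $j$ and the $l_i$.
\end{proof}

\section{Reduction to a bounded number of parameters}
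\label{sec:chain}

We now chain the predictors. This needs a set of indices that is closed
under prediction, and a way to recover a geometric progression modulo $n$
from the witnesses.

\subsection{A self-supporting set of indices}

A \emph{grid} is an $r\times r$ matrix $(x_i+y_{i'})$, with $x,y\in\Z^r$,
whose entries lie in $[0,L)$. A grid \emph{supports $s$ within
$S\subset B$} if some predictor in the list for $\Omega_\square$ holds at
the grid, with output entry $s$ and all input entries in $S$. Put
$\kappa:=(\beta/4)^{r^2}$.

\begin{lemma}[The core]
\label{lem:core}
There is a set $B^*\subset B$ with $|B^*|\ge|B|/2$ such that every
$s\in B^*$ is supported within $B^*$ by at least $\kappa L^{2r-2}$ grids.
\end{lemma}

\begin{proof}
Start with $S=B$. As long as some $s\in S$ is supported within $S$ by fewer
than $\kappa L^{2r-2}$ grids, delete one such $s$. Let $B^*$ be what
remains, and suppose that the set $S'$ of deleted indices has
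$|S'|>|B|/2$.

Take a grid with all entries in $S'$, and order its positions by decreasing
time of deletion, breaking ties arbitrarily. Lemma~\ref{lem:predict} gives
a predictor whose input entries were all still in $S$ just before its
output entry was deleted. The grid supported that entry at that moment. So
there are fewer than $|S'|\kappa L^{2r-2}\le\kappa L^{2r-1}$ such grids.

On the other hand, a proportion $|S'|/(2L-1)>\beta/4$ of the pairs
$(x,y)\in[0,L)\times(-L,L)$ have $x+y\in S'$. By two applications of
Jensen's inequality, a proportion at least $\kappa$ of the pairs
$(x,y)\in[0,L)^r\times(-L,L)^r$ have $x_i+y_{i'}\in S'$ for all $i,i'$. A
grid arises from at most $L$ pairs, since the grid and $x_1$ determine the
pair. This gives at least $\kappa L^{2r-1}$ grids, a contradiction.
\end{proof}

\subsection{Recovering a geometric progression modulo $n$}

\begin{lemma}[Reading $\gamma^y$ from the witnesses]
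\label{lem:read}
There are an integer $1\le q\le d$, an element $\gamma\in\Fnx$ of order at
least $L$, and for each $w\in\Z^q$ two multilinear forms $P_w^0,P_w^1$ on
$(\Z^N)^q$ with coefficients in $[0,n)$, with the following property. For
every $y\in[0,L)$, a proportion $\gg\beta^d$ of the $w\in(-L,L)^q$ satisfy
$s_i:=w_i+y\in B^*$ for all $i$ and
\begin{equation}
\label{eq:read}
P_w^1(\pi_{s_1},\dots,\pi_{s_q})\equiv
\gamma^yP_w^0(\pi_{s_1},\dots,\pi_{s_q})\not\equiv0\pmod n .
\end{equation}
\end{lemma}

\begin{proof}
For $s\in B^*$ define $u_s\in\Fn^d$ by $u_{s,l}:=(M\pi_s)_l\,a_lg_l^s$. By
Lemma~\ref{lem:witness}(a), $u_s\ne0$ and its coordinates sum to zero. Let
$q$ be minimal such that some subspace $V$ of dimension $q$ contains $u_s$
for at least $2^{q-d}|B^*|$ indices $s\in B^*$. Then $1\le q\le d$. Put
$B^\circ:=\{s\in B^*:u_s\in V\}$. By minimality, a proper subspace of $V$
contains $u_s$ for fewer than half of the $s\in B^\circ$. Hence at least
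$(|B^\circ|/2)^q\gg\beta^dL^q$ tuples $(s_1,\dots,s_q)$ give a basis
$u_{s_1},\dots,u_{s_q}$ of $V$. For each $y\in[0,L)$, these tuples
correspond to distinct $w\in(-L,L)^q$. We prove \eqref{eq:read} for them.

Let $J$ be the set of pivot columns of the reduced echelon basis of $V$,
and fix $j\in J$. Since $V$ is spanned by vectors $u_s$, the row with pivot
$j$ has sum zero. So it has a nonzero entry in some column $j'\notin J$.
Put $J':=(J\setminus\{j\})\cup\{j'\}$. For every basis of $V$, the minor on
the columns $J$ is nonzero, and the minor on $J'$ is $c_0$ times it, where
$c_0\in\Fnx$ depends only on $V$.

Let $\Delta_J,\Delta_{J'}$ be the corresponding minors of the matrix
$\big((M\pi_{s_i})_l\,a_lg_l^{w_i}\big)_{i,l}$. They are multilinear forms
in $\pi_{s_1},\dots,\pi_{s_q}$, with coefficients that depend on $w$ but
not on $y$. Multiplying column $l$ by $g_l^y$ gives the matrix
$(u_{s_i,l})$. Therefore $g_{j'}^y\Delta_{J'}=c_0g_j^y\Delta_J\ne0$. Take
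$\gamma:=g_j/g_{j'}$, and let $P_w^0,P_w^1$ be the lifts of $\Delta_J$ and
$c_0^{-1}\Delta_{J'}$ with coefficients in $[0,n)$.
\end{proof}

\subsection{Descent along powers of two}

The point of the next statement is that the number of sources does not
grow with $K$.

\begin{proposition}[Descent]
\label{prop:descent}
For every integer $K\ge1$ there are a set $X\subset[0,L)$ with
$|X|\ge(\beta/2)^{O(K)}L$ and a list of $O(K)$ functions $\nu:X\to B^*$,
called \emph{nodes}, with the following properties.
\begin{enumerate}
\item[(a)] Apart from fewer than $r$ nodes, called \emph{sources}, each
node $\nu$ is constant or \emph{predicted}. The latter means that there are
earlier nodes $\nu_1,\dots,\nu_p$, with $0\le p<r^2$, and a multilinear map
$F_\nu$ with integer coefficients of size $n^{O(1)}$, such that
$F_\nu(\pi_{\nu_1(x)},\dots,\pi_{\nu_p(x)})$ is a nonzero multiple of
$\pi_{\nu(x)}$ for all $x\in X$.
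\item[(b)] For each $0\le i<K$ there are $q$ nodes and two multilinear
forms with coefficients in $[0,n)$, whose values $P_i^0(x),P_i^1(x)$ at the
witnesses of these nodes satisfy
\[
P_i^1(x)\equiv\gamma^{2^ix}P_i^0(x)\not\equiv0\pmod n
\qquad\text{for all }x\in X .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
A node of \emph{level $i$} is a function $x\mapsto w+2^ix$ with $w\in\Z$.
Nodes created at different times count as different, even if they agree as
functions. Begin with $X=\{x\in\Z:0\le x<L/2^K\}$ and no nodes. We run
rounds $i=K-1,\dots,0$, shrinking $X$ and keeping a set of \emph{pending}
nodes. At the start of round $i$ there are at most $2r^2$ pending nodes,
all of level $i$. A round has three steps.

\emph{Step 1: read.} Apply Lemma~\ref{lem:read} with $y=2^ix$, and average
over $x\in X$. Some $w\in(-L,L)^q$ works for a proportion $\gg\beta^d$ of
$X$. Restrict $X$ to these $x$, and add the $q$ nodes $w_j+2^ix$ to the
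pending set. This secures (b) for the index $i$.

\emph{Step 2: compress.} Suppose there are at least $r$ pending nodes, and
take $r$ of them, $w_1+2^ix,\dots,w_r+2^ix$. For each $x\in X$ their values
form a tuple in the same set $\Omega_w$. By Lemma~\ref{lem:predict}, one
predictor holds for a proportion $\gg1$ of $X$. Restrict $X$ to these $x$,
declare the output node predicted, and remove it from the pending set.
Repeat until fewer than $r$ nodes are pending. If $i=0$, these are the
sources and we stop.

\emph{Step 3: halve.} Treat each remaining pending node of level $i$ in
turn. Write it as $w+2y$, where $y=2^{i-1}x\in[0,L)$. For each $x\in X$,
its value is supported within $B^*$ by at least $\kappa L^{2r-2}$ grids
$(s_{jl})$. For each of these grids, record a supporting predictor, with
output position $(j_0,l_0)$ say, and the integers
\[
w_l':=s_{j_0l}-y\quad(l\ne l_0),\qquad
w_j'':=s_{jl_0}-y\quad(j\ne j_0).
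\]
These lie in $(-L,L)$, so there are $O(L^{2r-2})$ possible records. For
$j\ne j_0$ and $l\ne l_0$,
\begin{equation}
\label{eq:interior}
s_{jl}=s_{j_0l}+s_{jl_0}-s_{j_0l_0}=w_l'+w_j''-w ,
\end{equation}
so the record and $x$ determine the grid. Hence one record occurs for a
proportion $\gg\kappa$ of $X$. Restrict $X$ to these $x$. The input entries
of the recorded predictor now define functions $X\to B^*$. Those in row
$j_0$ or column $l_0$ have level $i-1$, and we add them as pending nodes.
The others are constant by \eqref{eq:interior}, and we add them as constant
nodes. Declare $w+2y$ predicted and remove it from the pending set. At the
end of this step, fewer than $2r^2$ nodes are pending, all of level $i-1$.

Each round creates $O(1)$ nodes and keeps a proportion at least
$(\beta/2)^{O(1)}$ of $X$, which gives the stated sizes. Each input of a
predicted node is a constant, a source, or a node removed from the pending
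set later than it. List the constants and sources first, followed by the
predicted nodes in reverse order of removal. Then (a) holds.
\end{proof}

\section{Convergence rate at every prime}
\label{sec:rate}

\subsection{Counting bad generating vectors}
\label{sec:count}

\begin{lemma}[An $\ell$-adic determinant estimate]
\label{lem:ladic}
Let $\ell$ be prime, and let $D,p,W$ be positive integers with $W\ge2p^D$.
Let $\psi_1,\dots,\psi_W\in\Z_\ell[[Y_1,\dots,Y_D]]$ and
$\zeta_1,\dots,\zeta_W\in(\ell\Z_\ell)^D$. Then $\det(\psi_j(\zeta_i))$ has
$\ell$-adic valuation at least $pW/2$.
\end{lemma}

\begin{proof}
There are at most $p^D$ monomials of degree less than $p$. Separating them
from the rest writes the matrix as $M_0+\ell^pM_1$, where $M_0,M_1$ have
entries in $\Z_\ell$ and $M_0$ has rank at most $W/2$. Expand the
determinant by linearity in the columns. Every nonzero term takes at least
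$W/2$ columns from $\ell^pM_1$.
\end{proof}

\begin{theorem}[Few bad vectors along a geometric progression]
\label{thm:count}
Let $d\ge2$ and $0<\varepsilon<1$. There are effectively computable
$c,C>0$, depending only on $d$ and $\varepsilon$, with the following
property. Let $n$ be prime, let $L\ge2$ be an integer, and let
$a_j,g_j\in\Fnx$ be such that $g_i/g_j$ has order at least $L$ for all
$i\ne j$. Then
\[
\#\big\{0\le s<L:\ Z(a_1g_1^s,\dots,a_dg_d^s)\le n^{1-\varepsilon}\big\}
\le C\,L\exp\big(-c\,\omega(L,n)\big).
\]
\end{theorem}

\begin{proof}
The claim is trivial when $\omega(L,n)=O(1)$. We may therefore assume that
$n$ is large, use the notation of Sections~\ref{sec:relations}
and~\ref{sec:chain}, and assume $L\ge(\log n)^{6D}$, where $D:=rN$. It
suffices to bound $\beta$. Write $\tau=\tau(L,n)$, and set
\[
j:=\lceil C_0\tau\rceil,\qquad K:=Dj+1 ,
\]
where $C_0=C_0(d,\varepsilon)$ is chosen below. Until then, implied
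constants do not depend on $C_0$. For large $n$ we have $K\le\log n$. Take
$X$ and the nodes from Proposition~\ref{prop:descent}.

\emph{Choice of an auxiliary prime.} For $x\in X$, let $\Theta(x)$ be the
product of the first coordinates of all the vectors $\pi_{\nu(x)}$ and all
the vectors $F_\nu(\pi_{\nu_1(x)},\dots,\pi_{\nu_p(x)})$. It is a nonzero
integer of size $n^{O(K)}$. Put $L_0:=L^{1/(2D)}\ge(\log n)^3$. Then
$\Theta(x)$ has $O((\log n)^2/\log L_0)$ prime factors above $L_0$. By
Chebyshev's estimate, there are $\gg L_0/\log L_0$ primes $\ell$ with
$L_0<\ell\le2L_0$. So one of these primes divides $\Theta(x)$ for at most
half of the $x\in X$. Fix this $\ell$ and discard those $x$. For the
remaining $x$,
\[
\xi_\nu(x):=\pi_{\nu(x)}/\pi_{\nu(x),1}\in\Z_\ell^N .
\]

\emph{Expansion in power series.} Let $\xi(x)\in\Z_\ell^D$ list the
coordinates of $\xi_\nu(x)$ over all sources $\nu$, padded with zeros.
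Since $\ell^D\le2^D\sqrt L$, there is a set $X'$ of remaining $x$ on which
$\xi(x)$ is constant modulo $\ell$, with
\begin{equation}
\label{eq:Xprime}
|X'|\ge(\beta/2)^{O(K)}\sqrt L .
\end{equation}
Fix $x_0\in X'$, and put $\zeta(x):=\xi(x)-\xi(x_0)\in(\ell\Z_\ell)^D$.
Call a function on $X'$ \emph{analytic} if it equals $\psi(\zeta(x))$ for
some $\psi\in\Z_\ell[[Y_1,\dots,Y_D]]$. Analytic functions form a ring. An
analytic function whose value at $x_0$ is a unit has an analytic
reciprocal, because that value is the constant term of $\psi$.

We claim that the coordinates of every $\xi_\nu$ are analytic. This is
clear for sources and constant nodes. For a predicted node, $\xi_\nu$
equals $F_\nu(\xi_{\nu_1},\dots,\xi_{\nu_p})$ divided by its first
coordinate. That coordinate is a unit at $x_0$, since
$\ell\nmid\Theta(x_0)$. The claim follows by induction along the list.

\emph{A determinant seen at two primes.} Suppose that $X'$ contains
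$W:=2^K$ distinct elements $x_1,\dots,x_W$. For $0\le u<W$ with binary
digits $u_0,\dots,u_{K-1}$, put
\[
\Phi_u(x):=\prod_{i=0}^{K-1}P_i^{u_i}(x),\qquad
\Delta:=\det\big(\Phi_u(x_v)\big)_{1\le v\le W,\ 0\le u<W}.
\]
Here $u_i$ selects one of the two forms in
Proposition~\ref{prop:descent}(b). The entries are integers of size
$n^{O(K)}$, so $|\Delta|\le n^{O(KW)}$.

Modulo $n$ we have $\Phi_u(x)\equiv\Phi_0(x)(\gamma^x)^u$ and
$\Phi_0(x)\not\equiv0$. The residues $\gamma^{x_v}$ are distinct, since
$\gamma$ has order at least $L$. By Vandermonde's formula, $\Delta\ne0$.

For each $i$, the forms $P_i^0$ and $P_i^1$ are multilinear in the same
witnesses. Replacing every $\pi_{\nu(x)}$ by $\xi_\nu(x)$ therefore divides
each row of the matrix by an $\ell$-adic unit, and makes each column
analytic. Lemma~\ref{lem:ladic} with $p=2^j$ gives
$|\Delta|\ge\ell^{2^jW/2}$. Comparing the two bounds, and using
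$\log\ell\gg\log L$, we obtain
\[
2^j\ll j\,\frac{\log n}{\log L}\le j\exp(\tau).
\]
Since $j\ge C_0\tau$ and $\tau\ge1$, this is false when $C_0$ is large
enough. Fix such a $C_0$.

It follows that $|X'|<2^K$. By \eqref{eq:Xprime},
$(\beta/2)^{O(K)}\sqrt L<2^K$, and so $\beta\ll L^{-c'/K}$ for some
$c'=c'(d,\varepsilon)>0$. As $K\ll\tau$, this is the stated bound. Every
constant in the argument is effective.
\end{proof}

\subsection{Main convergence theorem}
\label{sec:main}

\begin{theorem}[The optimal exponent from a polylogarithmic pool]
\label{thm:main}
Let $d\ge2$ and $0<\varepsilon<1$. There are effectively computable
$c,C,A>0$, depending only on $d$ and $\varepsilon$, such that the following
hold for every prime $n$.
\begin{enumerate}
\item[(a)] Let $m\ge2$ and $\mathcal P=\{ag^s:0\le s<m\}$, where
$a,g\in\Fnx$ and $g$ has order at least $m$. For example, $\mathcal P$ may
be any coset of a subgroup of order $m$. All but at most
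$Cm\exp(-c\,\omega(m,n))$ elements $t\in\mathcal P$ satisfy
\begin{equation}
\label{eq:rate}
Z(\z(t))>n^{1-\varepsilon}\quad\text{and}\quad
e^2(Q_n,\z(t))\le C_{d,\alpha}\,n^{-\alpha(1-\varepsilon)}(\log n)^{d-1}
\ \text{ for all }\alpha>1 .
\end{equation}
\item[(b)] If $m\ge(\log n)^A$, then at most $(m-1)/100$ elements of
$\mathcal P$ fail \eqref{eq:rate}. In particular, if such an $m$ is a prime
divisor of $n-1$, then at least $99\%$ of the $m-1$ elements of order $m$
satisfy \eqref{eq:rate}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} We may assume $m\ge4d^2$, since otherwise $\omega(m,n)=O(1)$.
Put $L:=\lceil m/d\rceil\ge\sqrt m$ and $g_j:=g^{j-1}$. For $i\ne j$, the
order of $g_i/g_j=g^{i-j}$ is an integer greater than $m/d$, so it is at
least $L$. The pool is covered by $d$ sets of the form
$\{a'g^s:0\le s<L\}$, and $\z(a'g^s)=((a')^{j-1}g_j^s)_{j\le d}$. Apply
Theorem~\ref{thm:count} to each set, and use \eqref{eq:omega-facts} and
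\eqref{eq:error}.

\emph{(b)} For large $A$, the conditions $m\ge2$ and
$(\log n)^A\le m<n$ force $n\ge16$. By (a) and \eqref{eq:omega-facts}, the
number of exceptions is then at most $2C(m-1)\exp(-cA/2)$. Take $A$ large.
\end{proof}

Thus the best element of a subgroup has $e^2=n^{-\alpha+o(1)}$ along any
sequence of pairs $(m,n)$ with $\log m/\log\log n\to\infty$. When $n-1$ has
no divisor of convenient size, a progression can be used instead, and the
candidates can be written down in advance.

\begin{corollary}[A short list for all primes]
Let $A$ be as in Theorem~\ref{thm:main}, let $n$ be a sufficiently large
prime, and put $m=\lceil(\log n)^A\rceil$. Some $t=g^s$ with integers
$1\le g\le m^2$ and $0\le s<m$ satisfies \eqref{eq:rate}.
\end{corollary}

\begin{proof}
Fewer than $m^2$ residues have order less than $m$, and $m^2<n$. So some
$g\le m^2$ has order at least $m$, and Theorem~\ref{thm:main}(b) applies.
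\end{proof}

\begin{remark}
For $d=2$, every partial quotient of $t/n$ is at most $n/Z(\z(t))$
\citep[Chapter~5]{nied}. So in any coset of any subgroup of order at least
$(\log n)^A$, at least $99\%$ of the fractions $t/n$ have all partial
quotients below $n^\varepsilon$.
\end{remark}

\subsection{Sharpness of the size restriction}

Part (b) below is a case of \citet[Proposition~4.9]{lyu26b}.

\begin{proposition}[Pools of logarithmic size can fail]
\label{prop:sharp}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Let $n>16$ be prime and $m=\lfloor\frac12\log_2n\rfloor$. Then
$2$ has order at least $m$, and $Z(\z(2^s))\le\sqrt n$ for all $0\le s<m$.
\item[(b)] If $n=2^m-1$ is prime, then every $t$ in the subgroup of order
$m$ has $Z(\z(t))\le(n+1)^{1/d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(a)} The order of $2$ exceeds $\log_2n$, and $(2^s,-1,0,\dots,0)$ is
a dual vector.

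\emph{(b)} The subgroup is generated by $2$. Let $t=2^s$. Two of the
residues $0,s,\dots,(d-1)s$ modulo $m$ are at cyclic distance $u\le m/d$.
So $t^i\equiv2^ut^j$ for some $i\ne j$ in $[0,d)$, which gives a dual
vector $h$ with $|h|_\times=2^u$.
\end{proof}

Hence, for $\varepsilon<1/2$, Theorem~\ref{thm:main}(b) is false for every
$A<1$. It is false even for subgroups if there are infinitely many Mersenne
primes.

\section{High-dimensional lattices without a search}
\label{sec:proj}

In applications $d$ is large, $m$ is about $2d$, and $n$ is polynomial in
$d$. Theorem~\ref{thm:count} is uniform in the $a_j$ and $g_j$, so in this
regime the coordinates of a single lattice can serve as the pool. For
$I\subset\{0,\dots,d-1\}$, the projection of the lattice onto the
coordinates in $I$ has generating vector $\z_I(t):=(t^j)_{j\in I}$.

\begin{theorem}[Almost all projections are nearly optimal]
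\label{thm:proj}
Let $k\ge2$ and $0<\varepsilon<1$. There are effectively computable
$c,C>0$, depending only on $k$ and $\varepsilon$, with the following
property. Let $n$ be prime, let $d\ge k$, and let $t\in\Fnx$ have order at
least $d$. All but at most $C\binom dk\exp(-c\,\omega(d,n))$ sets $I$ of
size $k$ satisfy $Z(\z_I(t))>n^{1-\varepsilon}$, and hence
\[
e^2(Q_n,\z_I(t))\le C_{k,\alpha}\,n^{-\alpha(1-\varepsilon)}(\log n)^{k-1}
\qquad\text{for all }\alpha>1 .
\]
In particular, if $n\le d^\theta$, the proportion of exceptional sets is at
most $Cd^{-c/(1+\log\theta)}$.
\end{theorem}

\begin{proof}
We may assume $d\ge4k^2$. Put $L:=\lceil d/k\rceil\ge\sqrt d$ and
$v:=(0,1,\dots,k-1)$. Let $\mathcal B$ be the set of $\mathbf j\in[0,d)^k$
with $Z(t^{j_1},\dots,t^{j_k})\le n^{1-\varepsilon}$. For $w\in\Z^k$, apply
Theorem~\ref{thm:count} in dimension $k$ with $a_i=t^{w_i}$ and
$g_i=t^{i-1}$. The ratios of distinct $g_i$ have order at least $L$. So
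$w+sv\in\mathcal B$ for $O(L\exp(-c\,\omega(L,n)))$ values $s\in[0,L)$.

Each pair $(\mathbf j,s)\in\mathcal B\times[0,L)$ gives a vector
$w=\mathbf j-sv\in(-d,d)^k$. Summing over $w$ yields
\[
|\mathcal B|\,L\ll(2d)^kL\exp(-c\,\omega(L,n)).
\]
Now use $\binom dk\ge(d/k)^k$, \eqref{eq:omega-facts} and \eqref{eq:error}.
For the last assertion, $n\le d^\theta$ gives $\tau(d,n)\le1+\log\theta$.
\end{proof}

The theorem applies to the closed-form lattice of \citet{lyu20}, where $t$
has order $2d$, and to every generator in the pools of \citet{lyu26a}. Its
only hypothesis on $t$ is that the entries of $\z(t)$ are distinct. Here
too a logarithmic size is not enough: for $t=2$ and
$d=\lfloor\frac12\log_2n\rfloor$, every projection with $k\ge2$ has
$Z\le\sqrt n$.

\section{Conclusion}
\label{sec:conclusion}

In fixed dimension, restricting the Korobov parameter to a subgroup of
polylogarithmic order costs an arbitrarily small amount in the convergence
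exponent, at every prime. In high dimension, every power-form lattice with
distinct entries is nearly optimal on almost all projections of a fixed
dimension. Both facts follow from one count of bad vectors along geometric
progressions.

Three questions remain open. The first is whether, for subgroups, $A$ can
be taken arbitrarily close to $1$. The second is whether the loss
$n^\varepsilon$ can be reduced to a power of $\log n$ in pools of
polylogarithmic size. The third is whether the dependence on $d$ can be
made polynomial in weighted spaces, still at every prime.

\end{document}
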